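# A Sublinear Variation Exponent for Regularized Variational Inclusion Problems in $\mathbb R^d$, with an Application to Large-Margin Classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider solvable monotone variational inclusion problems in $\mathbb R^d$, regularized by a strongly monotone and Lipschitz continuous operator. Let $p(d)$ be the infimum of those $p\ge1$ for which the net of regularized solutions always has finite $p$-variation. We prove that $c\,d^{1/3}\le p(d)\le C\sqrt{d\log(2d)}$, where $c,C>0$ are absolute constants. Thus, one exponent serves all condition numbers of the regularizing operator. This exponent must grow with the dimension, but it grows much more slowly than the dimension itself. Its exact order is left open. We deduce bounds of the same orders for the iterates of the regularized Tseng method with parameters $(k+1)^{-1/2}$, for the growth exponent of the number of thresholds realized by large-margin linear classifiers, and for the largest Hausdorff dimension of a vertical arc in a Heisenberg group.

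**Keywords:** inclusion problem; regularization; $p$-variation; Tseng algorithm; threshold dimension; Heisenberg group

**MSC:** 47H05; 47J25; 26A45; 46B06; 68Q32

## 1. Introduction

Convex minimization problems, saddle point problems, and variational inequalities can all be written as variational inclusions. Their solutions need not be unique, and regularization is the usual way of selecting one.

Let $S$ be a maximal monotone operator on a real Hilbert space $\mathcal H$, and let $T:\mathcal H\to\mathcal H$ be monotone and Lipschitz continuous. We consider the problem

$$\text{find } u\in\mathcal H \text{ such that } 0\in (T+S)u, \tag{1}$$

and assume that its solution set $\Omega$ is nonempty. The choice $T=\sum_i a_iT_i$ gives the modified variational inclusion problem studied by Taiwo and Reich [1]. Let $\mathcal F:\mathcal H\to\mathcal H$ be $\gamma$-strongly monotone and $L$-Lipschitz continuous. For each $\tau\in(0,1)$, there is exactly one point $u_\tau$ such that

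$$0\in (T+S)u_\tau+\tau\mathcal Fu_\tau. \tag{2}$$

This regularization goes back to Browder [2]. In [1,3], it is combined with Tseng's splitting [4] to produce iterates that follow the *solution net* $\{u_\tau\}$. By [1, Proposition 1], the net converges as $\tau\to0^+$ and is Lipschitz continuous as a function of $\log\tau$. Since $\log\tau$ ranges over a half-line, these facts do not tell us how much the net can oscillate before it settles.

Even in the plane, the net may have infinite length [5]. If $\mathcal F$ is the gradient of a function $\varphi$, then $\varphi(u_\sigma)-\varphi(u_\tau)\ge\frac\gamma2\|u_\sigma-u_\tau\|^2$ for $\sigma<\tau$, and so the net has finite $2$-variation. Telescoping of this kind underlies the quantitative form of Browder's theorem in [6]. A general $\mathcal F$ has no potential. For this case, rates of metastability for closely related schemes were obtained by Körnlein [7] and by Kohlenbach and Pinto [8].

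The same difficulty arises for Galerkin approximations on nested subspaces. Feischl [9] proved, for stable linear problems, that the sum of $N$ consecutive squared increments is $O(N^{1-\theta})$ for some $\theta>0$; see also Gantumur [10]. Feischl and Niederkofler [11] have recently extended this to strongly monotone nonlinear equations. Such estimates give $p$-summability of the increments for some finite $p$. They hold in every dimension, but their exponent depends on the condition number $L/\gamma$.

In this paper, we ask the complementary question. *If the dimension is fixed and the condition number is arbitrary, how irregular can the solution net be?* Let $p(d)$ be the infimum of all $p\ge1$ such that every solution net in $\mathcal H=\mathbb R^d$ has finite $p$-variation. Comparing volumes gives a bound that is linear in $d$. We show that

$$c\,d^{1/3}\le p(d)\le C\sqrt{d\log(2d)} \tag{3}$$

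with absolute constants $c,C>0$. To our knowledge, neither a sublinear upper bound nor a lower bound growing with $d$ was previously available. Our constants are far from optimal, and we do not determine the exact order of $p(d)$.

The closest finite-dimensional work that we know concerns *vertical curves* in Heisenberg groups. Antonelli and Young [12,13] studied these curves and showed that their Hausdorff dimension can exceed $2$. A solution net satisfies a cone condition of the same type, and our results apply to vertical arcs as well.

The upper bound in (3) rests on an estimate for skew-symmetric matrices of low rank whose entries above the diagonal are positive (Proposition 1). Two of its ingredients are borrowed. The extraction of a first Hermite coefficient by Bernstein's inequality comes from Pisier's $K$-convexity estimate [14], and the use of random exponential tilts to reduce covariance is in the spirit of Eldan [15]. The lower bound starts from the known low-rank approximation of the triangular sign matrix (see [16]) and iterates it self-similarly without further increasing the dimension.

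Section 2 contains definitions and known lemmata. We prove (3) in Section 3 and give three applications in Section 4. Section 5 concludes the paper.

## 2. Preliminaries

All spaces below are Euclidean. We write $\operatorname{tr}$ for the trace and $\mathbb E$ for expectation.

**Definition 1.** Let $\{u_\tau\}$ be a family of vectors indexed by a set of real numbers.

(i) For $p\ge1$, its *$p$-variation* is
$$V_p(u):=\sup\Big\{\Big(\sum_{k=1}^N\|u_{\tau_k}-u_{\tau_{k-1}}\|^p\Big)^{1/p}: N\in\mathbb N,\ \tau_0>\tau_1>\dots>\tau_N\Big\}.$$

(ii) For $\varepsilon>0$, its *number of $\varepsilon$-fluctuations* $N_\varepsilon(u)$ is the supremum of all $N$ for which there exist $\tau_1>\sigma_1\ge\tau_2>\sigma_2\ge\dots\ge\tau_N>\sigma_N$ with $\|u_{\sigma_k}-u_{\tau_k}\|\ge\varepsilon$ for every $k$.

Let $m=2r$. Define $Q:\mathbb R^m\to\mathbb R^m$ by $Q(x,y):=(-y,x)$ for $x,y\in\mathbb R^r$, and put $\omega(v,v'):=\langle Qv,v'\rangle$. The matrix $Q$ is orthogonal and skew-symmetric. For points $P=(v,z)$ and $P'=(v',z')$ of $\mathbb R^m\times\mathbb R$, let

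$$W(P,P'):=z'-z+\omega(v,v').$$

We denote by $\mathcal Z_m$ the cylinder $\{(v,z):\|v\|\le1,\ |z|\le1\}$.

**Definition 2.** Let $\delta>0$. A *$\delta$-ladder of length $N$* is a sequence $P_1,\dots,P_N\in\mathcal Z_m$ such that $W(P_j,P_k)\ge\delta$ whenever $j<k$.

**Remark 1.** The function $W$ is skew-symmetric and affine in each argument. On $\mathcal Z_m$, we have $|W|\le3$ and $|W(P,P')|\le|z'-z|+\|v'-v\|$. Comparing volumes therefore bounds the length of a $\delta$-ladder, $\delta\le3$, by $(C/\delta)^{m+1}$. This is the bound that we improve.

We use the following known results.

**Lemma 1** ([1], proof of Proposition 1). *Let $u^\dagger\in\Omega$, $R:=\|\mathcal Fu^\dagger\|/\gamma$, and $\kappa:=L/\gamma$. Then, for $0<\sigma<\tau<1$,*
$$\|u_\tau-u^\dagger\|\le R,\qquad \|\mathcal Fu_\tau\|\le 2LR,\qquad \|u_\sigma-u_\tau\|\le 2\kappa R\,\frac{\tau-\sigma}{\tau}.$$

**Lemma 2** (Hilbert's inequality [17]). *For vectors $x_1,\dots,x_M,y_1,\dots,y_M$,*
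$$\Big|\sum_{a\ne b}\frac{\langle x_a,y_b\rangle}{b-a}\Big|\le\pi\Big(\sum_a\|x_a\|^2\Big)^{1/2}\Big(\sum_b\|y_b\|^2\Big)^{1/2}.$$

**Lemma 3** (Hermite expansion and Gaussian integration by parts [18]). *Let $\phi,\psi:\mathbb R^m\to\mathbb R^m$ be smooth, with values in the unit ball and with bounded Jacobian matrices $\phi',\psi'$. Let $g,\tilde g$ be independent standard Gaussian vectors, and put $g_t:=tg+\sqrt{1-t^2}\,\tilde g$. Then,*
$$\mathbb E\langle\phi(g),\psi(g_t)\rangle=\sum_{i\ge0}c_it^i\qquad\forall t\in[-1,1],$$
*where $\sum_i|c_i|\le1$ and $c_1=\operatorname{tr}\big((\mathbb E\phi'(g))^\top\,\mathbb E\psi'(g)\big)$.*

**Lemma 4** (Bernstein's inequality [19]). *A real polynomial $q$ of degree at most $k$ satisfies $|q'(0)|\le2k\max_{|t|\le1/2}|q(t)|$.*

**Lemma 5** (Williamson [20]). *For every symmetric positive definite $m\times m$ matrix $\Sigma$, there is a matrix $\Gamma$ such that $\Gamma^\top Q\Gamma=Q$ and $\Gamma\Sigma\Gamma^\top$ is a diagonal matrix commuting with $Q$.*

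**Lemma 6** (Johnson–Lindenstrauss [21]). *Given $N\ge2$ vectors and $\varepsilon\in(0,\frac12)$, there is a linear map $\Pi$ into $\mathbb R^r$, where $r\le C\varepsilon^{-2}\log N$ and $C$ is absolute, such that $|\langle\Pi x,\Pi y\rangle-\langle x,y\rangle|\le\varepsilon\|x\|\|y\|$ for all $x,y$ among these vectors.*

## 3. Variation of the Solution Net

We work under the following assumption.

**Assumption 1.**

(A1) $S:\mathbb R^d\rightrightarrows\mathbb R^d$ is maximal monotone, $T:\mathbb R^d\to\mathbb R^d$ is monotone and Lipschitz continuous, and $\Omega=(T+S)^{-1}(0)\neq\emptyset$;

(A2) $\mathcal F:\mathbb R^d\to\mathbb R^d$ is $\gamma$-strongly monotone and $L$-Lipschitz continuous.

We first bound the length of a ladder. Let $n\in\mathbb N$ and $M:=2^n$. A *random dyadic interval* $D\subset\{1,\dots,M\}$ is chosen in two steps. First, $l$ is drawn uniformly from $\{1,\dots,n\}$. Then, $D$ is drawn uniformly from the partition of $\{1,\dots,M\}$ into intervals of cardinality $2^l$. For a family $(X_a)_{a\le M}$, we write $X_D:=|D|^{-1}\sum_{a\in D}X_a$.

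**Lemma 7.** *Let $\mathcal C_1,\dots,\mathcal C_M\subset\mathcal Z_m$ be convex sets such that $W\ge0$ on $\mathcal C_a\times\mathcal C_b$ whenever $a<b$. Then, for every choice of points $X_a,Y_a\in\mathcal C_a$,*
$$|\mathbb E_D\,W(X_D,Y_D)|\le\frac{41}{n}.$$

**Proof.** Since $W$ is affine in each argument,
$$\mathbb E_DW(X_D,Y_D)=\sum_{a,b}\Theta_{ab}W(X_a,Y_b),\qquad \Theta_{ab}:=\frac1{nM}\sum_l2^{-l},$$
where the last sum runs over those $l\in\{1,\dots,n\}$ for which $a$ and $b$ lie in the same dyadic interval of cardinality $2^l$. Every such $l$ satisfies $2^l>|a-b|$. Hence,

$$\Theta_{aa}\le\frac1{nM},\qquad \Theta_{ab}\le\frac2{nM|a-b|}\quad(a\ne b). \tag{4}$$

Let $Z_a=(v_a,z_a):=\frac12(X_a+Y_a)$. For $a<b$, the number $4W(Z_a,Z_b)$ is a sum of four non-negative terms, so

$$|W(X_a,Y_b)|+|W(X_b,Y_a)|\le4W(Z_a,Z_b). \tag{5}$$

By Lemma 2,

$$\sum_{a<b}\frac{W(Z_a,Z_b)}{b-a}=\sum_{a\ne b}\frac{z_b}{b-a}+\frac12\sum_{a\ne b}\frac{\langle Qv_a,v_b\rangle}{b-a}\le\frac{3\pi M}{2}. \tag{6}$$

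The terms with $a=b$ contribute at most $3/n$. By (4)–(6), the others contribute at most $12\pi/n$. Finally, $3+12\pi<41$. $\square$

The next lemma is the main step. We apply Lemma 7 to points selected in all the blocks of a ladder by the same two Gaussian vectors.

**Lemma 8.** *Let $n\ge2$ be an integer such that*

$$n^2>256\cdot84\,m\,\lceil\log_2n\rceil. \tag{7}$$

*If $\mathcal Z_m$ contains a $\delta$-ladder of length $N$, then it contains a $4\delta$-ladder of length at least $e^{-9n}N$.*

**Proof.** A single point is a $4\delta$-ladder, so we may assume that $N>e^{9n}$. Let $P_j=(v_j,z_j)$ be the given ladder. Put $M:=2^n$ and $B:=\lfloor N/M\rfloor\ge N/(2M)$. Divide the first $MB$ indices into consecutive blocks $\mathcal B_1,\dots,\mathcal B_M$ of size $B$. The sets $\mathcal C_a:=\operatorname{conv}\{P_j:j\in\mathcal B_a\}$ satisfy the hypothesis of Lemma 7.

*Step 1: Tilting the blocks.* For $g\in\mathbb R^m$ and $j\in\mathcal B_a$, let
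$$\mu_{a,g}(j):=\frac{\exp(\sqrt n\langle g,v_j\rangle)}{\sum_{i\in\mathcal B_a}\exp(\sqrt n\langle g,v_i\rangle)},\qquad X_a(g)=(x_a(g),\zeta_a(g)):=\sum_{j\in\mathcal B_a}\mu_{a,g}(j)P_j\in\mathcal C_a.$$
Differentiation gives $x_a'(g)=\sqrt n\,\operatorname{Cov}_a(g)$, where
$$\operatorname{Cov}_a(g):=\sum_{j\in\mathcal B_a}\mu_{a,g}(j)\,(v_j-x_a(g))(v_j-x_a(g))^\top.$$
Now let $g$ and $g_t$ be as in Lemma 3, independent of $D$. Put $\Sigma_a:=\mathbb E\operatorname{Cov}_a(g)$ and
$$\Phi(t):=\mathbb E_D\,\mathbb E\,W\big(X_D(g),X_D(Qg_t)\big),\qquad t\in[-1,1].$$
Applying Lemma 7 for each value of $(g,g_t)$, we obtain $|\Phi(t)|\le41/n$.

Both $g$ and $Qg_t$ are standard Gaussian vectors, so the terms involving $\zeta_D$ cancel in expectation. Thus,
$$\Phi(t)=\mathbb E_D\,\mathbb E\langle Qx_D(g),x_D(Qg_t)\rangle.$$
We apply Lemma 3 to $\phi=Qx_D$ and $\psi=x_D\circ Q$. Their expected Jacobian matrices are $\sqrt n\,Q\Sigma_D$ and $\sqrt n\,\Sigma_DQ$. It follows that $\Phi(t)=\sum_ic_it^i$, where $\sum_i|c_i|\le1$ and

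$$c_1=n\,\mathbb E_D\operatorname{tr}(\Sigma_DQ^\top\Sigma_DQ). \tag{8}$$

*Step 2: Choosing coordinates.* Let $k:=\lceil\log_2n\rceil$. On $[-\frac12,\frac12]$, the polynomial $\sum_{i\le k}c_it^i$ differs from $\Phi$ by at most $2^{-k}\le1/n$. Lemma 4 gives $c_1\le84k/n$. By (7) and (8), we can fix an interval $D$ with
$$\operatorname{tr}(\Sigma_DQ^\top\Sigma_DQ)<\frac1{256\,m}.$$
For small $\varepsilon>0$, the positive definite matrix $\Sigma:=\Sigma_D+\varepsilon\,\mathrm{Id}$ satisfies the same inequality. Let $\Gamma$ be given by Lemma 5, and put $\Lambda:=\Gamma\Sigma\Gamma^\top$. Substituting $Q=\Gamma^\top Q\Gamma$, we find that
$$\operatorname{tr}(\Sigma Q^\top\Sigma Q)=\operatorname{tr}(\Lambda Q^\top\Lambda Q)=\operatorname{tr}\Lambda^2.$$
Consequently,

$$\operatorname{tr}(\Gamma\Sigma_D\Gamma^\top)\le\operatorname{tr}\Lambda\le\sqrt{m\operatorname{tr}\Lambda^2}\le\frac1{16}. \tag{9}$$

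*Step 3: Finding a large cluster.* Define
$$U(a,g):=\sum_{j\in\mathcal B_a}\mu_{a,g}(j)\|\Gamma(v_j-x_a(g))\|^2,\qquad G(a,g):=\sum_{j\in\mathcal B_a}\mu_{a,g}(j)^2.$$
Let $a$ be uniform in $D$ and let $g$ be standard Gaussian. Then (9) says that $\mathbb EU\le1/16$.

Let $\bar v_a$ be the mean of the vectors $v_j$, $j\in\mathcal B_a$. By Jensen's inequality,
$$\mu_{a,g}(j)\le B^{-1}\exp(\sqrt n\langle g,v_j-\bar v_a\rangle).$$
Since $\|v_j-\bar v_a\|\le2$, this gives $\mathbb EG\le e^{8n}/B$. Hence, some pair $(a,g)$ satisfies $16U+Be^{-8n}G\le2$. We fix such a pair, write $x:=x_a(g)$, and set
$$\mathcal A:=\{j\in\mathcal B_a:\|\Gamma(v_j-x)\|\le\tfrac12\}.$$
As $U\le1/8$, Markov's inequality gives $\mu_{a,g}(\mathcal A)\ge1/2$. By the Cauchy–Schwarz inequality, $1/4\le|\mathcal A|\,G$. Therefore, $|\mathcal A|\ge Be^{-8n}/8$.

*Step 4: Rescaling.* The numbers $z_j+\omega(x,v_j)$ lie in $[-2,2]$. Thus, there are $h\in\mathbb R$ and $\mathcal A'\subset\mathcal A$ with $|\mathcal A'|\ge|\mathcal A|/8$ such that $|z_j+\omega(x,v_j)-h|\le1/4$ for all $j\in\mathcal A'$. The points
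$$P_j':=\big(2\Gamma(v_j-x),\ 4(z_j+\omega(x,v_j)-h)\big),\qquad j\in\mathcal A',$$
belong to $\mathcal Z_m$. The matrix $\Gamma$ preserves $\omega$, and
$$\omega(v_i-x,v_j-x)=\omega(v_i,v_j)+\omega(x,v_i)-\omega(x,v_j).$$
It follows that $W(P_i',P_j')=4W(P_i,P_j)$. We have obtained a $4\delta$-ladder of length at least $2^{-n}e^{-8n}N/128$. This is at least $e^{-9n}N$, because (7) implies $n\ge16$. $\square$

**Proposition 1.** *Let $\beta_m:=7n$, where $n\ge2$ is the least integer satisfying (7). Then $\beta_m\le C\sqrt{m\log m}$ for an absolute constant $C$. For $0<\delta\le3$, every $\delta$-ladder in $\mathcal Z_m$ has length at most $(12/\delta)^{\beta_m}$.*

**Proof.** The first assertion follows from (7). Let $k$ be the least integer with $4^k\delta>3$, so that $4^k\le12/\delta$. By Remark 1, a $4^k\delta$-ladder has at most one point. Applying Lemma 8 $k$ times and using $e^9<4^7$, we see that the length of a $\delta$-ladder is at most $e^{9nk}\le(4^k)^{7n}\le(12/\delta)^{\beta_m}$. $\square$

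We can now prove the upper bound.

**Theorem 1.** *Suppose that Assumption 1 holds. Let $R$ and $\kappa$ be as in Lemma 1, and let $\beta:=\beta_{2d}=O(\sqrt{d\log(2d)})$. Then the solution net of (2) satisfies*

$$N_\varepsilon(u)\le\Big(\frac{30\,\kappa^{3/2}R}{\varepsilon}\Big)^{2\beta}\qquad\forall\varepsilon\in(0,2R]. \tag{10}$$

*Moreover, $V_p(u)<\infty$ for every $p>2\beta$, and $V_{4\beta}(u)\le12\,\kappa^{3/4}R$.*

**Proof.** If $R=0$, the net is constant, so assume that $R>0$. Write $f_\tau:=\mathcal Fu_\tau$, and let $\sigma<\tau$. The monotonicity of $T+S$ gives $\langle\tau f_\tau-\sigma f_\sigma,u_\sigma-u_\tau\rangle\ge0$. Hence,
$$(\tau-\sigma)\langle f_\tau,u_\sigma-u_\tau\rangle\ge\sigma\langle f_\sigma-f_\tau,u_\sigma-u_\tau\rangle\ge0.$$
Together with the strong monotonicity of $\mathcal F$, this shows that

$$E(\tau,\sigma):=\langle f_\tau+f_\sigma,u_\sigma-u_\tau\rangle\ge\gamma\|u_\sigma-u_\tau\|^2\qquad(\sigma\le\tau). \tag{11}$$

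We claim that $E(\tau,\sigma)$ also controls the intermediate points. For $\sigma\le\theta\le\tau$, direct expansion gives
$$E(\tau,\theta)+E(\theta,\sigma)=E(\tau,\sigma)+\langle f_\theta-f_\tau,u_\sigma-u_\tau\rangle-\langle f_\sigma-f_\tau,u_\theta-u_\tau\rangle.$$
Put $\alpha:=\|u_\theta-u_\tau\|$ and $\eta:=\sqrt{E(\tau,\sigma)/\gamma}$. By (11) and the Lipschitz continuity of $\mathcal F$, we have $\alpha^2\le\eta^2+2\kappa\alpha\eta$. Since $\kappa\ge1$, it follows that $\alpha\le3\kappa\eta$, that is,

$$E(\tau,\sigma)\ge\frac{\gamma}{9\kappa^2}\|u_\theta-u_\tau\|^2. \tag{12}$$

Next, define
$$x_\tau:=\frac{f_\tau}{4LR},\qquad y_\tau:=\frac{u_\tau-u^\dagger}{2R},\qquad P_\tau:=\big((x_\tau,y_\tau),\langle x_\tau,y_\tau\rangle\big).$$
By Lemma 1, $P_\tau\in\mathcal Z_{2d}$. Furthermore,
$$W(P_\tau,P_\sigma)=\langle x_\tau+x_\sigma,y_\sigma-y_\tau\rangle=\frac{E(\tau,\sigma)}{8LR^2}.$$

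Let $\tau_1>\sigma_1\ge\dots\ge\tau_N>\sigma_N$ be as in Definition 1(ii). For $j<k$, we apply (12) to $\tau_k\le\sigma_j\le\tau_j$. This shows that $P_{\tau_1},\dots,P_{\tau_N}$ is a $\delta$-ladder with $\delta=\varepsilon^2/(72\kappa^3R^2)$. Proposition 1 now yields (10), because $12\cdot72<30^2$.

Finally, consider any partition as in Definition 1(i). All its increments have norm at most $2R$. By (10), at most $(30\kappa^{3/2}2^i)^{2\beta}$ of them have norm in $(2^{-i}R,2^{1-i}R]$, for each $i\ge0$. Therefore,
$$V_p(u)^p\le(2R)^p(30\kappa^{3/2})^{2\beta}\sum_{i\ge0}2^{-i(p-2\beta)},$$
which is finite for $p>2\beta$. For $p=4\beta\ge8$, the series is at most $2$, and so $V_p(u)\le2^{1/p}\,2\sqrt{30}\,\kappa^{3/4}R\le12\kappa^{3/4}R$. $\square$

We turn to the lower bound. From now on, $n\ge10$ is a free integer parameter, $K:=2^n$, and $\rho:=1/32$. Let $\mathcal W$ be the set of infinite words $s=(s_0,s_1,\dots)$ over $\{1,\dots,K\}$, with the lexicographic order $\prec$.

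**Proposition 2.** *There is an absolute constant $C_0$ with the following property. For every $n\ge10$, there are an even integer $m\le C_0n^3-2$ and a map $P=(v,z):\mathcal W\to\mathbb R^m\times\mathbb R$ with $\|v\|\le2\sqrt n$ and $|z|\le1$ such that, whenever $s\prec t$ first differ at position $l$,*

(a) $W(P(s),P(t))\ge\frac12\rho^{2l}$;

(b) $\frac1{4\sqrt n}\rho^l\le\|v(s)-v(t)\|\le4\sqrt n\,\rho^l$;

(c) $|z(s)-z(t)|\le3\rho^l$.

**Proof.** Number the leaves of the complete binary tree of depth $n$ from left to right by $1,\dots,K$. Let $x_a$ (respectively, $y_a$) be the indicator vector of the set of internal nodes at which the path to leaf $a$ turns left (respectively, right). Then $\|x_a\|^2+\|y_a\|^2=n$. Moreover, $\langle x_a,y_b\rangle$ equals $1$ if $a<b$ and $0$ otherwise.

We apply Lemma 6 to these vectors with $\varepsilon=1/(4n)$ and set $\xi_a:=(\Pi x_a,\Pi y_a)\in\mathbb R^m$. Then $m=O(n^3)$, $\|\xi_a\|^2\le2n$, and

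$$|\omega(\xi_a,\xi_b)-\operatorname{sgn}(b-a)|\le\tfrac14\qquad\forall a,b. \tag{13}$$

Define
$$v(s):=\sum_{i\ge0}\rho^i\xi_{s_i},\qquad z(s):=-\sum_{0\le i<j}\rho^{i+j}\omega(\xi_{s_i},\xi_{s_j}).$$
Clearly, $\|v(s)\|\le2\sqrt n$. Since $|\omega(\xi_a,\xi_b)|\le5/4$ and $\sum_{i+j\ge1}\rho^{i+j}<1/15$, we have

$$|z(s)|\le\tfrac1{24},\qquad|\omega(v(s),v(t))-\omega(\xi_{s_0},\xi_{t_0})|\le\tfrac1{12}. \tag{14}$$

Only the terms with $j\ge l$ contribute to $z(s)-z(t)$. Hence, $|z(s)-z(t)|\le\frac52(1-\rho)^{-2}\rho^l$, which proves (c).

Suppose that $l=0$. By (13) and (14), $\omega(v(s),v(t))\ge2/3$, and (a) follows. Assertion (b) follows from $\|v\|\le2\sqrt n$ and
$$\tfrac23\le\omega(v(s),v(t)-v(s))\le2\sqrt n\,\|v(t)-v(s)\|.$$

For the general case, let $s'$ denote $s$ with its first letter removed. Then
$$v(s)=\xi_{s_0}+\rho v(s'),\qquad z(s)=-\rho\,\omega(\xi_{s_0},v(s'))+\rho^2z(s').$$
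If $s_0=t_0$, these identities give
$$v(t)-v(s)=\rho\,(v(t')-v(s')),\qquad W(P(s),P(t))=\rho^2\,W(P(s'),P(t')).$$
Thus, (a) and (b) follow by induction on $l$. $\square$

**Theorem 2.** *Let $n\ge10$ and $d\ge C_0n^3$. There are data satisfying Assumption 1, with $T=0$, $\mathcal F$ linear, and $L/\gamma\le35n$, for which*
$$\sum_{k\ge1}\|u_{4^{-k-1}}-u_{4^{-k}}\|^{n/10}=\infty.$$

**Proof.** Let $m$ and $P=(v,z)$ be given by Proposition 2, and put $\gamma:=1/(34n)$. On $\mathbb R^d=\mathbb R^m\times\mathbb R^{d-m}$, define
$$\mathcal F(v,y):=\gamma(v,y)+(Qv,0).$$
This operator is $\gamma$-strongly monotone and has Lipschitz constant $L=\sqrt{1+\gamma^2}\le35n\gamma$.

Fix a unit vector $e\in\mathbb R^{d-m}$. For a large constant $Y$, set
$$X(s):=(v(s),y(s)e),\qquad y(s):=\big(Y+2z(s)/\gamma-\|v(s)\|^2\big)^{1/2}.$$
By Proposition 2(b),(c), we can choose $Y$ so large that $y$ is well defined and $|y(s)-y(t)|\le\rho^l$ whenever $s\prec t$ first differ at position $l$. For such a pair, write $\Delta:=X(t)-X(s)$ and $W:=W(P(s),P(t))$. Then
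$$\gamma\|\Delta\|^2\le17n\gamma\rho^{2l}=\tfrac12\rho^{2l}\le W.$$
Since $\frac\gamma2\|X(s)\|^2=z(s)+\frac\gamma2Y$, we obtain

$$\langle\mathcal FX(s),\Delta\rangle=W-\frac\gamma2\|\Delta\|^2\ge\frac W2,\qquad\langle\mathcal FX(t),\Delta\rangle=W+\frac\gamma2\|\Delta\|^2\le\frac{3W}2. \tag{15}$$

For $j\ge1$, consider the group of $K^j$ words
$$(\underbrace{K,\dots,K}_{j\text{ letters}},1,w,1,1,\dots),\qquad w\in\{1,\dots,K\}^j.$$
List each group in increasing order and concatenate the lists for $j=1,2,\dots$. This gives a sequence $s^1\prec s^2\prec\cdots$, all of whose terms precede $s^\infty:=(K,K,\dots)$.

Put $X_k:=X(s^k)$ for $k\in\mathbb N\cup\{\infty\}$, with $\tau_k:=4^{-k}$ and $\tau_\infty:=0$. For $i<k\le\infty$, it follows from (15) that
$$\langle\tau_i\mathcal FX_i-\tau_k\mathcal FX_k,\,X_k-X_i\rangle\ge\tau_i\Big(\frac12-\frac38\Big)W(P(s^i),P(s^k))\ge0.$$
Thus, the set $\{(X_k,-\tau_k\mathcal FX_k):k\in\mathbb N\cup\{\infty\}\}$ is monotone. By Zorn's lemma, it is contained in the graph of a maximal monotone operator $S$. Then $X_\infty\in\Omega$, and $u_{\tau_k}=X_k$ for all $k\in\mathbb N$ by the uniqueness in (2).

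Two words in the $j$th group first differ at a position not exceeding $2j$. For $q:=n/10$, Proposition 2(b) therefore gives
$$\sum_{k\ge1}\|X_{k+1}-X_k\|^q\ge(4\sqrt n)^{-q}\sum_{j\ge1}(K^j-1)\rho^{2jq}.$$
The last series diverges, because $K\rho^{2q}=1$. $\square$

**Corollary 1.** *There are absolute constants $c,C>0$ such that (3) holds for every $d\ge1$.*

**Proof.** Theorem 1 gives $p(d)\le2\beta_{2d}$. If $n:=\lfloor(d/C_0)^{1/3}\rfloor\ge10$, Theorem 2 gives $p(d)\ge n/10$. For the remaining finitely many $d$, we use $p(d)\ge1$. $\square$

**Remark 2.** The gap in (3) is related to a known gap in linear algebra. The least rank of an entrywise approximation, with a small constant error, of the $K\times K$ triangular sign matrix lies between constant multiples of $\log^2K$ and $\log^3K$; see [16]. Our construction works with any vectors satisfying (13), since their norms affect only $\gamma$ and the multiplicative constants. Consequently, a bound $p(d)=O(d^\theta)$ with $\theta<1/2$ would improve the lower bound $\log^2K$ to $\log^{1/\theta}K$.

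## 4. Applications

### 4.1. The Regularized Tseng Method

Given $w_1\in\mathbb R^d$, $\lambda_1>0$, and $\mu\in(0,1)$, consider the iteration

$$\begin{cases}y_k=(\mathrm{Id}+\lambda_kS)^{-1}(w_k-\lambda_kTw_k-\lambda_k\tau_k\mathcal Fw_k),\\ w_{k+1}=y_k-\lambda_k(Ty_k-Tw_k),\\ \lambda_{k+1}=\min\{\lambda_k,\ \mu\|y_k-w_k\|/\|Ty_k-Tw_k\|\},\end{cases} \tag{16}$$

where $\lambda_{k+1}=\lambda_k$ if $Ty_k=Tw_k$. This is Algorithm 3 of [1] with non-increasing step sizes. We take $\tau_k=(k+1)^{-1/2}$, as in the numerical example of that paper.

**Theorem 3.** *Suppose that Assumption 1 holds and $\tau_k=(k+1)^{-1/2}$. Then the sequence $\{w_k\}$ generated by (16) has finite $p$-variation for every $p>2\beta_{2d}$. For the data of Theorem 2 with $n>20$, it has infinite $(n/10)$-variation, whatever the starting point.*

**Proof.** We use Lemmata 5 and 6 of [1] for the single pair $(T,S)$. They state that $b:=\frac\gamma2\inf_k\lambda_k>0$ and that, for all large $k$,
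$$\|w_{k+1}-u_{\tau_k}\|^2\le(1-\gamma\lambda_k\tau_k)\|w_k-u_{\tau_k}\|^2.$$
Let $e_k:=\|w_k-u_{\tau_k}\|$. Since $\tau_k-\tau_{k+1}\le\tau_k^3/2$, Lemma 1 gives
$$e_{k+1}\le(1-b\tau_k)e_k+\kappa R\tau_k^2\qquad\forall k\ge k_0,$$
where we may assume that $\tau_{k_0}\le\min\{b,1/b\}$. Put $C':=\max\{2\kappa R/b,\ e_{k_0}/\tau_{k_0}\}$. If $k\ge k_0$ and $e_k\le C'\tau_k$, then
$$e_{k+1}\le C'(\tau_k-b\tau_k^2/2)\le C'(\tau_k-\tau_k^3/2)\le C'\tau_{k+1}.$$
By induction, $e_k=O(k^{-1/2})$.

For $p>2$, the $p$-variation of $\{w_k-u_{\tau_k}\}$ is therefore at most $2(\sum_ke_k^p)^{1/p}<\infty$. Hence, $\{w_k\}$ has finite $p$-variation if and only if $\{u_{\tau_k}\}$ does. The assertions now follow from Theorems 1 and 2, because $\tau_k=4^{-i}$ for $k=16^i-1$. $\square$

### 4.2. Thresholds Realized by Large-Margin Classifiers

For $\delta\in(0,1]$, let $\operatorname{Th}(d,\delta)$ be the largest $N$ for which there are data points $x_1,\dots,x_N$ and weight vectors $w_1,\dots,w_N$ in the unit ball of $\mathbb R^d$ such that
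$$\langle w_j,x_k\rangle\ge\delta\quad(j\le k),\qquad\langle w_j,x_k\rangle\le-\delta\quad(j>k).$$
This is the margin version of the threshold dimension, a parameter that plays a role in online and private learning [22]. The dimension-free bound $\operatorname{Th}(d,\delta)\le\exp(C/\delta)$ follows from [23]. For fixed $d$ and small $\delta$, the packing bound $(1+1/\delta)^d$ is better. We show that its exponent is far from the truth when $d$ is large.

**Theorem 4.** *For all $d\ge1$ and $\delta\in(0,1]$, we have $\operatorname{Th}(d,\delta)\le(12/\delta)^{\beta_{2d}}$. If $n\ge10$ and $d\ge C_0n^3$, then $\operatorname{Th}(d,\delta)\ge(10^4n\delta)^{-n/10}$.*

**Proof.** The points $((w_j,x_j)/\sqrt2,\,0)$ form a $\delta$-ladder in $\mathcal Z_{2d}$, so the first bound follows from Proposition 1.

The second bound is trivial unless $9n\delta\le1$. In that case, let $\ell\ge0$ be the largest integer such that $\eta:=\rho^{2\ell}\ge9n\delta$. Let $(v_j,z_j)$, $1\le j\le K^\ell$, be the images under the map of Proposition 2 of the words of length $\ell$, continued by ones and listed in increasing order. Put
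$$w_j:=\frac{(Qv_j,\,1,\,\eta-z_j)}{3\sqrt n},\qquad x_k:=\frac{(v_k,\,z_k,\,1)}{3\sqrt n}.$$
These vectors lie in the unit ball of $\mathbb R^{m+2}$, and
$$9n\langle w_j,x_k\rangle=W\big((v_j,z_j),(v_k,z_k)\big)+\eta.$$
By Proposition 2(a), the right-hand side is at least $\eta$ for $j\le k$ and at most $-\eta$ for $j>k$. Thus, $\operatorname{Th}(d,\delta)\ge K^\ell=\eta^{-n/10}$. The maximality of $\ell$ gives $\eta<2^{10}\cdot9n\delta<10^4n\delta$. $\square$

### 4.3. Vertical Arcs in Heisenberg Groups

We realize the Heisenberg group $\mathbb H^r$ as $\mathbb R^{2r}\times\mathbb R$ with the product $(v,z)(v',z')=(v+v',\,z+z'-\omega(v,v'))$. Then $P^{-1}P'=(v'-v,\,W(P,P'))$. The Carnot–Carathéodory distance is comparable to $\|v'-v\|+|W(P,P')|^{1/2}$, and $\mathbb H^r$ has Hausdorff dimension $2r+2$ in this metric.

Following [12,13], we call a set *vertical* if, for some $\lambda>0$, all pairs of its points satisfy $|W(P,P')|\ge\lambda\|v'-v\|^2$. An *arc* is a continuous injective image of $[0,1]$.

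**Theorem 5.** *Every vertical arc in $\mathbb H^r$ has Hausdorff dimension at most $2\beta_{2r}=O(\sqrt{r\log(2r)})$, regardless of $\lambda$. If $n\ge10$ and $2r\ge C_0n^3$, then some vertical arc in $\mathbb H^r$ has Hausdorff dimension at least $n/5$.*

**Proof.** Let $P:[0,1]\to\mathbb H^r$ parametrize a vertical arc. The function $W(P(s),P(t))$ does not vanish on the connected set $\{s<t\}$. After reversing the parameter and dilating, if necessary, we may assume that it is positive there and that the arc lies in $\mathcal Z_{2r}$. Every $\varepsilon$-separated subset of the arc is then a $c'\varepsilon^2$-ladder, where $c'>0$ does not depend on $\varepsilon$. By Proposition 1, the arc is covered by $O(\varepsilon^{-2\beta_{2r}})$ balls of radius $\varepsilon$. This proves the first assertion.

For the second assertion, it suffices to work in $\mathbb H^{m/2}\subset\mathbb H^r$, with $m$ from Proposition 2. Identify $\mathcal W$, preserving order, with a Cantor subset of $[0,1]$ containing $0$ and $1$. By Proposition 2(a),(b), the continuous map $P$ satisfies

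$$W(P(s),P(t))>0,\qquad W(P(s),P(t))\ge\frac{\|v(t)-v(s)\|^2}{32n}\qquad(s<t). \tag{17}$$

Extend $P$ affinely across each gap of the Cantor set. For two parameters in the closure of one gap, at relative distance $\theta\in(0,1]$, the endpoint values of $W$ and of the squared norm are multiplied by $\theta$ and $\theta^2$, respectively. Hence (17) persists. For all other pairs, (17) persists because $W$ is affine in each argument and the squared norm is convex. The extension is therefore a vertical arc.

Finally, equip $\mathcal W$ with the metric $\rho^l$, where $l$ is the first position at which two words differ. Its Hausdorff dimension is $\log K/\log(1/\rho)=n/5$. By Proposition 2(a), the map $P(s)\mapsto s$ is Lipschitz on $P(\mathcal W)$. Thus, the arc has dimension at least $n/5$. $\square$

## 5. Conclusions

Under Assumption 1, the solution net of a regularized variational inclusion problem in $\mathbb R^d$ has finite $p$-variation for an exponent of order $\sqrt{d\log(2d)}$, independently of the condition number. An exponent of order at least $d^{1/3}$ is necessary, even for linear regularizing operators. The same two orders appear for the regularized Tseng iterates with $\tau_k=(k+1)^{-1/2}$, for thresholds of large-margin classifiers, and for vertical arcs. We have not closed the gap between these orders, and Remark 2 relates it to the approximate rank of the triangular sign matrix.

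## References

1. Taiwo, A.; Reich, S. A regularized Tseng method for solving various variational inclusion problems and its application to a statistical learning model. *Axioms* **2023**, *12*, 1037.
2. Browder, F.E. Existence and approximation of solutions of nonlinear variational inequalities. *Proc. Natl. Acad. Sci. USA* **1966**, *56*, 1080–1086.
3. Hieu, D.V.; Anh, P.K.; Ha, N.H. Regularization proximal method for monotone variational inclusions. *Netw. Spat. Econ.* **2021**, *21*, 905–932.
4. Tseng, P. A modified forward-backward splitting method for maximal monotone mappings. *SIAM J. Control Optim.* **2000**, *38*, 431–446.
5. Bolte, J.; Pauwels, E. Curiosities and counterexamples in smooth convex optimization. *Math. Program.* **2022**, *195*, 553–603.
6. Kohlenbach, U. On quantitative versions of theorems due to F.E. Browder and R. Wittmann. *Adv. Math.* **2011**, *226*, 2764–2795.
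7. Körnlein, D. Quantitative strong convergence for the hybrid steepest descent method. *arXiv* **2016**, arXiv:1610.00517.
8. Kohlenbach, U.; Pinto, P. Quantitative translations for viscosity approximation methods in hyperbolic spaces. *arXiv* **2021**, arXiv:2102.03981.
9. Feischl, M. Inf-sup stability implies quasi-orthogonality. *Math. Comp.* **2022**, *91*, 2059–2094.
10. Gantumur, T. Projection geometry and relaxed quasi-orthogonality for inf-sup stable Galerkin methods. *arXiv* **2026**, arXiv:2609.16265.
11. Feischl, M.; Niederkofler, D. Quasi-orthogonality is a geometric property. *arXiv* **2026**, arXiv:2611.25919.
12. Antonelli, G.; Young, R. Vertical curves and vertical fibers in the Heisenberg group. *arXiv* **2024**, preprint.
13. Antonelli, G.; Young, R. Area of Hölder curves and coarea formula on the Heisenberg group. *arXiv* **2026**, arXiv:2605.15987.
14. Pisier, G. *The Volume of Convex Bodies and Banach Space Geometry*; Cambridge University Press: Cambridge, UK, 1989.
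15. Eldan, R. Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. *Probab. Theory Relat. Fields* **2020**, *176*, 737–755.
16. Alon, N.; Lee, T.; Shraibman, A.; Vempala, S. The approximate rank of a matrix and its algorithmic applications. In *Proceedings of the 45th ACM Symposium on Theory of Computing*, 2013; pp. 675–684.
17. Hardy, G.H.; Littlewood, J.E.; Pólya, G. *Inequalities*, 2nd ed.; Cambridge University Press: Cambridge, UK, 1952.
18. Janson, S. *Gaussian Hilbert Spaces*; Cambridge University Press: Cambridge, UK, 1997.
19. Borwein, P.; Erdélyi, T. *Polynomials and Polynomial Inequalities*; Springer: New York, NY, USA, 1995.
20. Williamson, J. On the algebraic problem concerning the normal forms of linear dynamical systems. *Am. J. Math.* **1936**, *58*, 141–163.
21. Johnson, W.B.; Lindenstrauss, J. Extensions of Lipschitz mappings into a Hilbert space. *Contemp. Math.* **1984**, *26*, 189–206.
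22. Alon, N.; Livni, R.; Malliaris, M.; Moran, S. Private PAC learning implies finite Littlestone dimension. In *Proceedings of the 51st ACM Symposium on Theory of Computing*, 2019; pp. 852–860.
23. Forster, J.; Schmitt, N.; Simon, H.U.; Suttorp, T. Estimating the optimal margins of embeddings in Euclidean half spaces. *Mach. Learn.* **2003**, *51*, 263–281.
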